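# THE PRICE OF A FINITE CLASS OF CONTROLS IN ADAPTIVE CONTROL OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process with an unknown parameter is controlled for $n$ steps, after which one of $r$ continuous control functions is used forever. The best exponential decay rate of the probability that this function is not $\varepsilon$-optimal is studied, locally in the parameter and to leading order as $\varepsilon\to0$. The process is assumed to be uniformly ergodic, with positive transition densities that are smooth in an identifiable finite-dimensional parameter. Where two controls exchange optimality transversally, the best class of $r$ functions attains exactly the fraction $\cos^4(\pi/2r)$ of the rate available with no bound on $r$. The latter rate is also computed. Where $k+1$ controls do so, the fraction lost is $O(r^{-2/k})$. Its exact asymptotics is found if there is a most informative control and a simplex of cost gradients contains its circumcentre in its interior.

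**0. Introduction.** Let $(x_n)$ be a controlled Markov process in a locally compact separable metric space $E$, with transition operator $P^{\alpha,v_n}(x_n,\cdot)$. The controls $v_n$ lie in a compact metric space $U$, and the unknown parameter $\alpha$ lies in an open convex set $O\subset\mathbb R^d$. For a bounded continuous $c$, the cost to be minimized is
$$\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}c(x_i,v_i).$$
Under the assumptions of Section 1, the cost of $v_n=u(x_n)$ is almost surely a constant $J_\alpha(u)$. Let $\lambda(\alpha)$ be the optimal cost and put $L_\alpha(u)=J_\alpha(u)-\lambda(\alpha)$.

Duncan, Pasik-Duncan and Stettner [3] take a finite class of continuous control functions that contains an $\varepsilon$-optimal one for each $\alpha$ in a compact set. They test its members and then keep one of them forever. The probability of a bad choice decays exponentially, uniformly in $\alpha$. Their class only has to be large enough to contain a good control. This paper asks whether a larger class makes the choice more reliable, and by how much.

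Let $\mathcal U$ be a finite subset of $\mathcal A_c=C(E,U)$. A *procedure of length $n$* applies arbitrary adapted, possibly randomized, controls $v_0,\dots,v_{n-1}$ and then selects $\hat u\in\mathcal U$ from the observations. For $A\subset O$ define
$$I(\varepsilon,\mathcal U,A)=\liminf_{n\to\infty}\Big(-\frac1n\log\,\inf\,\sup_{\alpha\in A}\,\sup_{x\in E}P^\alpha_x\{L_\alpha(\hat u)>\varepsilon\}\Big),$$
where the infimum is over procedures of length $n$. For $1\le r\le\infty$, let $I_r(\varepsilon,A)$ be the supremum of this exponent over finite classes with at most $r$ members. With $B(a,\gamma)$ denoting a closed ball, put
$$\overline\kappa_r(a)=\lim_{\gamma\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2}I_r(\varepsilon,B(a,\gamma)).$$
Define $\underline\kappa_r(a)$ in the same way with $\liminf$, and write $\kappa_r(a)$ when the two agree.

Sections 1 and 2 contain the estimates that are needed. In Section 3 it is shown that $\kappa_\infty(a)=1/(2R(a)^2)$. Here $R(a)$ is the radius of the superdifferential of $\lambda$ at $a$ in the inverse Fisher metric, minimized over controls. The main results are in Section 4. If two controls exchange optimality transversally at $a$, then
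$$\kappa_r(a)=\cos^4\!\Big(\frac{\pi}{2r}\Big)\,\kappa_\infty(a).$$
Two control functions suffice near $a$ when the parameter is known, yet they give only $1/4$ of the best exponent. Three give $9/16$, and no fixed number gives all of it. If $k+1$ controls meet transversally, the fraction lost is at most $C_kr^{-2/k}$. Under two further hypotheses this order is exact, and the constant involves the covering density of the $k$-simplex. Section 5 applies the results to the models of [3].

The closest earlier work concerns identification with a fixed budget. Komiyama, Tsuchiya and Honda [9] characterize the minimax exponent for finitely many independent arms as a limit of optimization problems. Proposition 2 below adapts their Theorem 1. Hu, Hu and Zhou [6] treat finite discounted models and obtain a sampling rule that is optimal in their sense up to a factor. Preiss and Sukhatme [10] study the size of a covering class of controllers when no learning is involved. Kitagawa, Lee and Qiu [8] show that mixing decisions helps when regret is penalized nonlinearly. Shaping the Fisher information to the control task is also a known idea (see [12]). To the author's knowledge, the dependence of the exponent on the size of the class has not been determined before.

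The following notation is used:

- $\mathcal C(E)$ is the space of bounded continuous functions, and $\mu(f)=\int f\,d\mu$;
- $|z|_F=(z^TFz)^{1/2}$ for a nonnegative definite matrix $F$;
- $C$ is a constant that does not depend on $n$ and may change from line to line.

**1. Randomized controls and the optimal cost.** Suppose that $P^{\alpha,v}(x,dy)=p_\alpha(x,v,y)\,\eta(dy)$, where $\eta$ is a probability measure with support $E$. The following assumptions hold throughout.

(A1) The density $p$ is continuous in $(\alpha,x,v,y)$, and $0<p_*(y)\le p_\alpha(x,v,y)\le M$ for a Borel function $p_*$ and a constant $M$.

(A2) The score $s_\alpha=\nabla_\alpha\log p_\alpha$ exists and is jointly continuous. Moreover, $|s_\alpha|\le m(y)$ and $|s_\alpha-s_\beta|\le\omega(|\alpha-\beta|)m(y)$, where $\omega(0+)=0$ and $\eta(e^m)<\infty$.

(A3) If $\alpha\ne\beta$ then $p_\alpha\not\equiv p_\beta$. If $z\neq0$ then $\langle z,s_\alpha\rangle\not\equiv0$ for each $\alpha$.

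(A4) The measure $\eta$ has no atoms and $U$ is path connected.

In particular,
$$|\log(p_\alpha/p_\beta)|\le|\alpha-\beta|\,m,\qquad |p_\alpha-p_\beta|\le M|\alpha-\beta|\,m.\tag{1}$$
For a function $\phi$ of $y$, or of $(x,v,y)$, write $P^\alpha\phi(x,v)=\int\phi\,p_\alpha(x,v,y)\,\eta(dy)$.

Let $\mathcal R$ be the set of randomized controls, that is, Markov kernels $\sigma$ from $E$ to $U$, identified when they agree $\eta$-a.e. Weak convergence of the measures $\eta\otimes\sigma$ makes $\mathcal R$ compact and metrizable. By (A1), the process controlled by $\sigma$ converges in variation to a unique invariant measure $\pi_\alpha^\sigma$, at a geometric rate uniform in $x,\alpha,\sigma$. The density of $\pi^\sigma_\alpha$ lies between $p_*$ and $M$. Put
$$\mu_\alpha^\sigma=\pi_\alpha^\sigma\otimes\sigma,\qquad J_\alpha(\sigma)=\mu^\sigma_\alpha(c),\qquad \mathcal M_\alpha=\{\mu_\alpha^\sigma:\sigma\in\mathcal R\}.$$
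The set $\mathcal M_\alpha$ consists of the probability measures $\mu$ on $E\times U$ with $\mu(f)=\mu(P^\alpha f)$ for all $f\in\mathcal C(E)$, so it is convex.

LEMMA 1. (i) *The map $(\alpha,\sigma)\mapsto\mu_\alpha^\sigma$ is weakly continuous.*

(ii) *The gradient $\nabla J_\alpha(\sigma)$ with respect to $\alpha$ exists and is jointly continuous.*

(iii) *$\mathcal A_c$ is dense in $\mathcal R$.*

P r o o f. (i) Let $(\alpha_j,\sigma_j)\to(\alpha,\sigma)$. The measures $\mu_j=\mu_{\alpha_j}^{\sigma_j}$ are tight, so it suffices to identify the limit $\mu$ of a convergent subsequence. The invariant densities $f_j(y)=\mu_j(p_{\alpha_j}(\cdot,\cdot,y))$ converge pointwise and boundedly to the continuous function $f(y)=\mu(p_\alpha(\cdot,\cdot,y))$. They therefore converge in $L^1(\eta)$, and $\mu_j=f_j\cdot(\eta\otimes\sigma_j)$ tends to $f\cdot(\eta\otimes\sigma)$. By the definition of $f$, the measure $f\eta$ is invariant. Hence $\mu=\mu_\alpha^\sigma$.

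(ii) Let $w(x)=\sum_{j\ge0}E_x^{\alpha,\sigma}[c(x_j,v_j)-J_\alpha(\sigma)]$, a bounded solution of the Poisson equation. Integrating that equation against $\pi_\beta^\sigma$ gives
$$J_\beta(\sigma)-J_\alpha(\sigma)=\mu_\beta^\sigma(P^\beta w-P^\alpha w).\tag{2}$$
By (A2) and (1), $P^\beta w$ is differentiable in $\beta$, uniformly in $(x,v)$. By (i),
$$\nabla J_\alpha(\sigma)=\mu_\alpha^\sigma(P^\alpha(s_\alpha w))=\sum_{j\ge1}E\big[s_\alpha(x_0,v_0,x_1)\,(c(x_j,v_j)-J_\alpha(\sigma))\big],$$
where the expectation refers to the stationary process. The series converges uniformly. Its $j$th term is the integral against $\mu_\alpha^\sigma\times(\eta\otimes\sigma)^j$ of a jointly continuous function bounded by $C_jm(x_1)$. Under this measure $x_1$ has the fixed law $\eta$, which gives uniform integrability. Each term is thus continuous in $(\alpha,\sigma)$.

(iii) Partition $U$ into sets $U_1,\dots,U_l$ of small diameter and choose $v^j\in U_j$. Partition $E$, up to a set of small measure, into finitely many sets $E_i$ of small diameter. Since $\eta$ has no atoms, $E_i$ splits into sets $E_{ij}$ of measure $(\eta\otimes\sigma)(E_i\times U_j)$. Choose compact sets $K_j\subset\bigcup_iE_{ij}$ of almost the same measure. Any control function equal to $v^j$ on $K_j$ for all $j$ is close to $\sigma$. To obtain a continuous one, take a continuous map $E\to[1,l]$ equal to $j$ on $K_j$, and compose it with a path that is at $v^j$ at time $j$. ∎

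By compactness of $\mathcal R$, as $b,\beta\to a$,
$$J_\beta(\sigma)-J_b(\sigma)=\langle\nabla J_a(\sigma),\beta-b\rangle+o(|\beta-b|)\quad\text{uniformly in }\sigma.\tag{3}$$

LEMMA 2. *For each $\alpha$, $\lambda(\alpha)=\min_{\sigma}J_\alpha(\sigma)$, and there are bounded continuous functions $\Delta_\alpha\ge0$ and $G_\alpha$ on $E\times U$ with the following property. For any $\beta\in O$, a control $\sigma$ is optimal for $\alpha$ if and only if $\mu_\beta^\sigma(\Delta_\alpha)=0$. In that case $\nabla J_\alpha(\sigma)=\mu_\alpha^\sigma(G_\alpha)$.*

P r o o f. The map $w\mapsto\min_v(c+P^\alpha w)-\eta(p_*w)$ is a contraction of $\mathcal C(E)$. Its fixed point $w$ solves the Bellman equation, so $\eta(p_*w)=\lambda(\alpha)$ and an optimal control function exists (see [5, Chapter 3]). Put $\Delta_\alpha=c+P^\alpha w-w-\lambda(\alpha)\ge 0$. Then $L_\alpha(\sigma)=\mu_\alpha^\sigma(\Delta_\alpha)$. The criterion follows because $\mu_\alpha^\sigma$ and $\mu_\beta^\sigma$ are equivalent. For optimal $\sigma$, the equality $\mu_\beta^\sigma(\Delta_\alpha)=0$ is (2) with this $w$. Hence one can take $G_\alpha=P^\alpha(s_\alpha w)$. ∎

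Let $F_a=P^a(s_as_a^T)$ be the Fisher information of one transition, and put
$$D(a)=\{\nabla J_a(\sigma):\sigma\text{ is optimal for }a\},\qquad \mathcal F(a)=\{\mu(F_a):\mu\in\mathcal M_a\}.$$
Both sets are compact and convex by Lemmas 1 and 2. By (3), the derivative of $\lambda$ at $a$ in the direction $z$ is $\min_{g\in D(a)}\langle g,z\rangle$.

Let $\mathcal F_+(a)$ be the set of positive definite members of $\mathcal F(a)$. It is nonempty. Indeed, by (A3), for each unit vector $z$ some constant control gives $|z|_F>0$, and finitely many of these matrices can be averaged. Define
$$R(a)=\inf_{F\in\mathcal F_+(a)}\ \min_{q\in\mathbb R^d}\ \max_{g\in D(a)}|g-q|_{F^{-1}}.$$
Thus $R(a)>0$ exactly when $\lambda$ is not differentiable at $a$.

REMARK 1. Assumption (A4) is used only in Lemma 1(iii). If the members of $\mathcal U$ may be randomized, all results below hold without it. This covers finite $E$ and $U$.

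**2. Uniform large deviation estimates.** The first two lemmas reduce the problem to small sets of parameters. The use of a preliminary estimate to choose an experiment goes back at least to Chernoff [2].

LEMMA 3. *For a bounded Borel $\phi$ and $t>0$ there are $C,\theta>0$ such that, for all $\alpha,\sigma,x,n$,*
$$P_x^{\alpha,\sigma}\Big\{\Big|\frac1n\sum_{i<n}\phi(x_i,v_i,x_{i+1})-\mu_\alpha^\sigma(P^\alpha\phi)\Big|\ge t\Big\}\le Ce^{-\theta n}.$$

P r o o f. The Poisson equation for $x\mapsto\int P^\alpha\phi(x,v)\,\sigma(x,dv)$ has a solution $w$ that is bounded uniformly in $\alpha,\sigma$. Adding $w(x_{i+1})-w(x_i)$ to the centred summands makes them bounded martingale differences. Azuma's inequality applies. ∎

LEMMA 4. *Let a compact set $\mathbb A$ be covered by the interiors of finitely many balls $B_j\subset O$. There is $\theta>0$ such that, for all $\varepsilon>0$, $\delta\in(0,1)$ and finite classes $\mathcal U_j$,*
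$$I\Big(\varepsilon,\bigcup_j\mathcal U_j,\mathbb A\Big)\ge\min\Big\{\delta\theta,\ (1-\delta)\min_jI(\varepsilon,\mathcal U_j,B_j)\Big\}.$$

P r o o f. Choose $\gamma$ so that each $B(b,\gamma)$ with $b\in\mathbb A$ lies in some $B_j$. By (A3), two different parameters give different stationary laws of $(x_0,x_1)$ under some constant control $v$. By compactness, there are $t>0$ and continuous functions $T_1,\dots,T_l$ of the form $\alpha\mapsto\mu_\alpha^v(P^\alpha\phi)$ such that
$$\max_i|T_i(\alpha)-T_i(b)|>3t\quad\text{for }\alpha,b\in\mathbb A,\ |\alpha-b|\ge\gamma.$$

Estimate each $T_i(\alpha)$ by an empirical mean over $\lfloor\delta n/l\rfloor$ steps. From a sufficiently fine finite net of $\mathbb A$, select $b$ with every $T_i(b)$ within $2t$ of its estimate. By Lemma 3, outside an event of probability $Ce^{-\theta\delta n}$, such a $b$ exists and $|b-\alpha|<\gamma$. In the remaining time use a nearly best procedure for a ball $B_j\supset B(b,\gamma)$. ∎

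The next result is a uniform version of local efficiency in the sense of Bahadur [1].

PROPOSITION 1. *Let $F\in\mathcal F_+(a)$ and $\delta\in(0,1)$. There are $u\in\mathcal A_c$ and a neighbourhood $V_0$ of $a$ such that, for every small $h>0$, there are estimators $\hat b_n$ with values in a finite set independent of $n$ and*
$$\sup_{\alpha\in V_0}\sup_{x\in E}P_x^{\alpha,u}\{|\hat b_n-\alpha|_F>h\}\le Ce^{-n(1-\delta)h^2/2}.$$

P r o o f. After a linear change of parameter, $F=\mathrm{Id}$. Fix $\zeta\in(0,1/4)$ and put $\psi_\beta=P^\beta s_a$. By (A2) and (1), the Jacobian of $\psi_\beta$ and the matrix $P^\beta(s_as_a^T)$ tend to $F_a$ as $\beta\to a$, uniformly in $(x,v)$. Choose $\gamma$ so that both are within $\zeta$ of $F_a$ on $B(a,2\gamma)$. By Lemma 1, after decreasing $\gamma$, there is $u\in\mathcal A_c$ with $\|\mu_\beta^u(F_a)-\mathrm{Id}\|<\zeta/2$ on that ball.

Let $\alpha\in V_0=B(a,\gamma)$. By Lemma 3, the event
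$$\Omega_n=\Big\{\Big\|\frac1n\sum_{i<n}F_a(x_i,v_i)-\mathrm{Id}\Big\|\le\zeta\Big\}$$
fails with probability at most $Ce^{-\theta n}$, where $\theta$ does not depend on $h$. Put
$$Z_n(\beta)=\frac1n\sum_{i<n}\big[s_a(x_i,v_i,x_{i+1})-\psi_\beta(x_i,v_i)\big].$$
On $\Omega_n$,
$$|Z_n(b)-Z_n(\alpha)+b-\alpha|\le2\zeta|b-\alpha|\quad\text{for }b\in B(a,2\gamma).\tag{4}$$

The summands $\xi_i$ of $Z_n(\alpha)$ are martingale differences with $|\xi_i|\le m(x_{i+1})+C$. For a unit vector $e$ and small $t>0$, Taylor's formula and (A2) bound the conditional expectation of $\exp(t\langle e,\xi_i\rangle)$ by
$$\exp\{t^2(e^TF_a(x_i,v_i)e+2\zeta)/2\}.$$
The resulting exponential supermartingale gives
$$P_x^{\alpha,u}\big(\Omega_n\cap\{\langle e,Z_n(\alpha)\rangle\ge t\}\big)\le e^{-n(1-3\zeta)t^2/2}.$$
Apply this to a finite net of unit vectors, with $t^2\le\theta$. Outside an event of probability $Ce^{-n(1-3\zeta)t^2/2}$, the event $\Omega_n$ occurs and $|Z_n(\alpha)|\le(1+\zeta)t$.

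Let $\hat b_n$ minimize $|Z_n|$ over a finite $\zeta t$-net of $B(a,2\gamma)$. On the event just described, (4) gives $|Z_n(b)|\le4\zeta t$ at the net point $b$ nearest to $\alpha+Z_n(\alpha)$. A second use of (4) yields $(1-2\zeta)|\hat b_n-\alpha|\le(1+5\zeta)t$. Take $t=h(1-2\zeta)/(1+5\zeta)$, with $\zeta$ small in terms of $\delta$. ∎

COROLLARY 1. *Let $F\in\mathcal F_+(a)$, $\rho>0$, $1\le r\le\infty$, and let $V$ be a neighbourhood of $a$. Suppose that for every small $h>0$ there are controls $\sigma_b\in\mathcal R$, $b\in V$, at most $r$ of them distinct, such that*
$$L_\beta(\sigma_b)\le\rho h\quad\text{whenever }|\beta-b|_F\le h.\tag{5}$$
*Then $\underline\kappa_r(a)\ge1/(2\rho^2)$.*

P r o o f. Use Proposition 1 with $h=(1-\delta)\varepsilon/\rho$, on a ball $B(a,\gamma)\subset V_0\cap\operatorname{int}V$. If $\hat b_n\in V$, select $\sigma_{\hat b_n}$. Only finitely many controls, and at most $r$, can be selected. By Lemma 1, each can be replaced by a member of $\mathcal A_c$ whose cost differs by less than $\delta\varepsilon$ on the ball. For small $\varepsilon$ the exponent is at least $(1-\delta)^3\varepsilon^2/(2\rho^2)$. Let $\delta\to0$. ∎

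For the opposite inequality put $K_{b\beta}=P^b\log(p_b/p_\beta)$, a bounded continuous function on $E\times U$. With $\ell=\log(p_\beta/p_b)$ one has $K_{b\beta}=P^b(e^\ell-1-\ell)$. By (A2) and (1), as $b,\beta\to a$,
$$K_{b\beta}=\tfrac12|\beta-b|_{F_a}^2+o(|\beta-b|^2)\quad\text{uniformly in }(x,v).\tag{6}$$

PROPOSITION 2. *For every finite class $\mathcal U$ and every $b\in O$,*
$$I(\varepsilon,\mathcal U,A)\le\max_{u\in\mathcal U}\ \sup_{\mu\in\mathcal M_b}\ \inf\{\mu(K_{b\beta}):\beta\in A,\ L_\beta(u)>\varepsilon\}.$$

P r o o f. Let $T<\infty$ exceed the right side. For each $u$, the open sets $\{\nu:\nu(K_{b\beta})<T\}$, with $\beta\in A$ and $L_\beta(u)>\varepsilon$, cover the compact set $\mathcal M_b$. Choose finite subcovers. This gives a list of $N$ pairs $(u,\beta)$.

Take any sequence of procedures, and let $\nu_n$ be the empirical measure of $(x_i,v_i)$, $i<n$. Under $P_x^b$ the laws of $\nu_n$ are tight, since $x_i$ has law at most $M\eta$ for $i\ge1$. For $f\in\mathcal C(E)$, orthogonality of martingale differences gives $\nu_n(f-P^bf)\to0$ in $L^2$. Every limit law is therefore carried by $\mathcal M_b$. So $\nu_n$ lies in any given neighbourhood of $\mathcal M_b$ with probability tending to 1.

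Let $\Lambda_n^\beta$ be the log-likelihood ratio of $b$ to $\beta$. By (1) and the same orthogonality, $\Lambda_n^\beta/n-\nu_n(K_{b\beta})\to0$ in $L^2$. Thus, for $\delta>0$ and large $n$, some listed pair satisfies
$$P_x^b\{\hat u=u,\ \Lambda_n^\beta\le n(T+\delta)\}\ge1/(2N).$$
For that pair $P_x^\beta\{\hat u=u\}\ge e^{-n(T+\delta)}/(2N)$ and $L_\beta(u)>\varepsilon$. ∎

With $a$ fixed, define for $q\in D(a)$ and $F\in\mathcal F_+(a)$
$$\ell_q(z)=\max_{g\in D(a)}\langle q-g,z\rangle,$$
$$\Psi_F(q,y)=\max_{|z-y|_F\le1}\ell_q(z)=\max_{g\in D(a)}\big[\langle q-g,y\rangle+|q-g|_{F^{-1}}\big].\tag{7}$$

COROLLARY 2. *Let $1\le r\le\infty$, $\rho>0$ and $\overline\kappa_r(a)>1/(2\rho^2)$. There is a set $Q\subset D(a)$ of at most $r$ points such that, for every $y\in\mathbb R^d$, some $q\in Q$ and $F\in\mathcal F_+(a)$ satisfy $\Psi_F(q,y)\le\rho$.*

P r o o f. There are $\tau'>\tau>1/\rho$, a ball $B$ centred at $a$, numbers $\varepsilon_j\to0$, and classes $\mathcal U_j$ of at most $r$ members with $I(\varepsilon_j,\mathcal U_j,B)>(\tau'\varepsilon_j)^2/2$. If $r=\infty$, put $Q=D(a)$. Otherwise list each class as an $r$-tuple and pass to a subsequence converging in $\mathcal R^r$. Let $Q$ consist of the gradients at $a$ of those limits that are optimal for $a$.

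Fix $y$ and put $b_j=a+\varepsilon_jy/\rho$. Proposition 2 provides $u_j\in\mathcal U_j$ and $\mu_j\in\mathcal M_{b_j}$ such that
$$\beta\in B,\ \ \mu_j(K_{b_j\beta})\le(\tau'\varepsilon_j)^2/2\quad\Longrightarrow\quad L_\beta(u_j)\le\varepsilon_j.$$
Along a subsequence, $u_j\to\sigma$ and $\mu_j\to\mu\in\mathcal M_a$. Put $F'=\mu(F_a)$.

Let $|z-y/\rho|_{F'}\le\tau$ and $\beta_j=a+\varepsilon_jz$. By (6), $L_{\beta_j}(u_j)\le\varepsilon_j$ for large $j$. In particular $\sigma$ is optimal for $a$, and $q=\nabla J_a(\sigma)\in Q$. If $\sigma'$ is optimal for $a$ and has gradient $g$, then $J_a(u_j)\ge J_a(\sigma')$, and (3) gives
$$\varepsilon_j\ge J_{\beta_j}(u_j)-J_{\beta_j}(\sigma')\ge\varepsilon_j\langle q-g,z\rangle+o(\varepsilon_j).$$
Hence $\ell_q(z)\le1$.

Finally put $F=tF'+(1-t)F_0$, where $t=(\tau\rho)^{-2}<1$ and $F_0\in\mathcal F_+(a)$. Then $\ell_q(z)\le1$ whenever $|z-y/\rho|_F\le1/\rho$. By homogeneity, $\Psi_F(q,y)\le\rho$. ∎

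**3. Adaptive control with a class of arbitrary size.** This section identifies the exponent with which classes of bounded size will be compared. Here $1/0=\infty$.

THEOREM 1. *If* (A1)–(A4) *hold, then $\kappa_\infty(a)=1/(2R(a)^2)$ for every $a\in O$. For compact $\mathbb A\subset O$,*
$$\inf_{a\in\mathbb A}\frac1{2R(a)^2}\le\liminf_{\varepsilon\downarrow0}\frac{I_\infty(\varepsilon,\mathbb A)}{\varepsilon^2}\le\limsup_{\varepsilon\downarrow0}\frac{I_\infty(\varepsilon,\mathbb A)}{\varepsilon^2}\le\inf_{a\in\operatorname{int}\mathbb A}\frac1{2R(a)^2}.$$

P r o o f. Corollary 2 with $y=0$ gives $\overline\kappa_\infty(a)\le1/(2R(a)^2)$.

For the converse, a quadratic penalty is added to the cost, as in proximal methods. Let $\rho>\rho_0>R(a)$. Choose $F\in\mathcal F_+(a)$ and $q_0$ with $|g-q_0|_{F^{-1}}\le\rho_0$ on $D(a)$, and change coordinates so that $F=\mathrm{Id}$. Given $b$ and $h$, let $\sigma_b$ minimize
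$$J_b(\sigma)+\frac h{2\rho_0}\,|\mu_b^\sigma(G_a)-q_0|^2.\tag{8}$$

Suppose that these controls do not satisfy (5) for all $b$ near $a$ and all small $h$. Then there are $b_j\to a$, $h_j\to0$, minimizers $\sigma_j$, and points $\beta_j$ with $|\beta_j-b_j|\le h_j$ and $L_{\beta_j}(\sigma_j)>\rho h_j$. Let $\sigma_j'$ be optimal for $\beta_j$. Along a subsequence, $\sigma_j\to\sigma$ and $\sigma_j'\to\sigma'$. Both limits are optimal for $a$, since $L_{b_j}(\sigma_j)=O(h_j)$. Denote their gradients at $a$ by $q$ and $g$. By Lemmas 1 and 2,
$$\mu_{b_j}^{\sigma_j}(G_a)\to q,\qquad \mu_{b_j}^{\sigma'_j}(G_a)\to g.$$

Differentiating (8) along the segment from $\mu_{b_j}^{\sigma_j}$ to $\mu_{b_j}^{\sigma_j'}$ in $\mathcal M_{b_j}$ gives
$$J_{b_j}(\sigma_j)-J_{b_j}(\sigma_j')\le\frac{h_j}{\rho_0}\langle q-q_0,g-q\rangle+o(h_j).$$
Together with (3), this implies
$$\rho\le\frac{\langle q-q_0,g-q\rangle}{\rho_0}+|g-q|\le\frac{\rho_0^2-|g-q|^2}{2\rho_0}+|g-q|\le\rho_0,$$
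a contradiction. Corollary 1 now proves the formula for $\kappa_\infty(a)$.

The upper bound for $\mathbb A$ holds because $I_\infty$ decreases as the parameter set grows. For the lower bound, let $t<\inf_{\mathbb A}\kappa_\infty$. Cover $\mathbb A$ by the interiors of finitely many balls on which $I_\infty>t\varepsilon^2$ for small $\varepsilon$, and apply Lemma 4. ∎

**4. Adaptive control with $r$ control functions.** Call $a$ a *corner of order $k\ge1$* if there are $\sigma_0,\dots,\sigma_k\in\mathcal R$, all optimal for $a$, such that $\lambda(\alpha)=\min_iJ_\alpha(\sigma_i)$ near $a$ and the gradients $g_i=\nabla J_a(\sigma_i)$ are affinely independent. This is the transversality referred to in the Introduction.

At a corner, comparison of directional derivatives shows that $D(a)$ is the simplex with vertices $g_i$. By convexity, the last maximum in (7) may be taken over the vertices. Let $N_F(\rho)$ be the least size of a set $Q\subset D(a)$ such that
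$$\min_{q\in Q}\Psi_F(q,y)\le\rho\quad\text{for all }y\in\mathbb R^d.$$

PROPOSITION 3. *If $a$ is a corner, $F\in\mathcal F_+(a)$ and $N_F(\rho)\le r<\infty$, then $\underline\kappa_r(a)\ge1/(2\rho^2)$.*

P r o o f. Choose $e_1,\dots,e_k$ with $\langle g_i-g_0,e_l\rangle=\delta_{il}$, and put
$$\chi(\beta)=\beta-a+\sum_{i=1}^k\big[J_\beta(\sigma_i)-J_\beta(\sigma_0)-\langle g_i-g_0,\beta-a\rangle\big]e_i.$$
This is a local $C^1$ diffeomorphism with $\chi(a)=0$ and $\chi'(a)=\mathrm{Id}$. It satisfies $J_\beta(\sigma_i)-J_\beta(\sigma_0)=\langle g_i-g_0,\chi(\beta)\rangle$.

Let $Q$ realize $N_F(\rho)$, and write $q\in Q$ as a convex combination $\sum t_ig_i$. Define $\sigma_q$ by $\mu_a^{\sigma_q}=\sum t_i\mu_a^{\sigma_i}$. By Lemma 2, $\sigma_q$ is optimal for every parameter for which all $\sigma_i$ with $t_i>0$ are optimal, and $\nabla J_a(\sigma_q)=q$. Near $a$,
$$L_\beta(\sigma_q)=\ell_q(\chi(\beta))+\phi(\beta),\qquad \phi(\beta):=J_\beta(\sigma_q)-\sum_it_iJ_\beta(\sigma_i).$$
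The function $\phi$ is $C^1$, has zero gradient at $a$, and vanishes wherever $\ell_q\circ\chi$ does.

Each $z$ is within distance $C\ell_q(z)$ of a zero of $\ell_q$. To see this, put $d_i=\langle g_i,z\rangle-\min_l\langle g_l,z\rangle$ if $t_i>0$, and $d_i=0$ otherwise. Then $\ell_q(z)=\sum t_id_i$, and $z-\sum_{i\ge1}(d_i-d_0)e_i$ is such a zero. The mean value theorem for $\phi\circ\chi^{-1}$ now shows that, for any $\delta>0$,
$$L_\beta(\sigma_q)\le(1+\delta)\,\ell_q(\chi(\beta))$$
for all $q\in Q$ and all $\beta$ near $a$.

Let $b$ be near $a$, let $h$ be small, and put $h'=(1+\delta)h$. Choose $q\in Q$ with $\Psi_F(q,\chi(b)/h')\le\rho$. If $|\beta-b|_F\le h$, then $|\chi(\beta)-\chi(b)|_F\le h'$, and therefore $L_\beta(\sigma_q)\le(1+\delta)^2\rho h$. Apply Corollary 1 and let $\delta\to0$. ∎

For $k=1$ the covering problem can be solved exactly.

LEMMA 5. *For $\nu>0$ and $t\in[0,1]$ let*
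$$C_t=\{s\in\mathbb R:\ \nu-1/(1-t)\le s\le1/t-\nu\}.$$
*The line can be covered by at most $r$ of these sets if and only if $\nu\le2\cos^2(\pi/2r)$.*

P r o o f. Both endpoints of $C_t$ decrease with $t$. Hence $t_1<\dots<t_l$ give a covering exactly when $t_1=0$, $t_l=1$ and $1/t_{i+1}+1/(1-t_i)\ge2\nu$ for $i<l$. In terms of $X_i=t_i/(1-t_i)$, these conditions read
$$X_1=0,\qquad X_l=\infty,\qquad X_i+1/X_{i+1}\ge2\nu-2.\tag{9}$$
The numbers $X_i^*=\sin((i-1)\varphi)/\sin(i\varphi)$ increase as long as $i\varphi\le\pi$, and they satisfy $X_i^*+1/X^*_{i+1}=2\cos\varphi$.

Suppose that $\nu\le2\cos^2(\pi/2r)=1+\cos(\pi/r)$. Then $r\ge2$, and $\varphi=\pi/r$ gives a solution of (9) with $l=r$.

Otherwise choose $0<\varphi<\pi/r$ with $2\cos\varphi\le2\nu-2$. If (9) held with $l\le r$, then $X_i\le X_i^*$ with $i<l$ would imply
$$1/X_{i+1}\ge2\cos\varphi-X_i^*=1/X_{i+1}^*>0.$$
By induction $X_l\le X_l^*<\infty$, a contradiction. ∎

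THEOREM 2. *If* (A1)–(A4) *hold and $a$ is a corner of order 1, then for every positive integer $r$,*
$$\kappa_r(a)=\frac{\cos^4(\pi/2r)}{2R(a)^2}.$$

P r o o f. Put $n_F=|g_1-g_0|_{F^{-1}}$, so that $\inf_Fn_F=2R(a)$. For $q=(1-t)g_0+tg_1$ and $s=\langle g_1-g_0,y\rangle/\rho$,
$$\Psi_F(q,y)=\max\{t(n_F+\rho s),\ (1-t)(n_F-\rho s)\}.$$
Thus $\Psi_F(q,y)\le\rho$ means that $s\in C_t$ with $\nu=n_F/\rho$.

For $r\ge2$, Lemma 5 gives $N_F(\rho)\le r$ when $\rho=n_F/(2\cos^2(\pi/2r))$. Proposition 3, optimized over $F$, proves the lower bound. For $r=1$ the lower bound is trivial.

Conversely, let $\overline\kappa_r(a)>1/(2\rho^2)$. The sets $C_t$ grow as $\nu$ decreases, and every $F$ has $n_F\ge2R(a)$. So Corollary 2 yields a covering of the line by at most $r$ sets $C_t$ with $\nu=2R(a)/\rho$. By Lemma 5, $1/\rho\le\cos^2(\pi/2r)/R(a)$. This proves the upper bound. ∎

The proof identifies an asymptotically best class for $r\geq2$. It consists of continuous approximations of the controls with occupation measures $(1-t_i)\mu_a^{\sigma_0}+t_i\mu_a^{\sigma_1}$, where
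$$t_i=\frac{\sin((i-1)\pi/r)}{\sin((i-1)\pi/r)+\sin(i\pi/r)},\qquad i=1,\dots,r.$$
These weights do not depend on the model.

COROLLARY 3. *Let $d=1$ and $\lambda(\alpha)=\min\{J_\alpha(\sigma_0),J_\alpha(\sigma_1)\}$ on $O$. Suppose that the two costs agree at only one point $a$, that their derivatives differ there, and that $a$ is interior to a compact set $\mathbb A\subset O$. Then for $2\le r<\infty$,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}I_r(\varepsilon,\mathbb A)=\frac{\cos^4(\pi/2r)}{2R(a)^2}.$$

P r o o f. The upper bound follows from Theorem 2. For the lower bound, cover $\mathbb A$ by the interiors of a small ball centred at $a$ and of finitely many closed balls not containing $a$. The class above contains approximations of $\sigma_0$ and $\sigma_1$, which can be taken accurate to within $\varepsilon$ on all these balls. On each ball not containing $a$, one of the two is $\varepsilon$-optimal throughout, so the exponent there is infinite. Apply Lemma 4. ∎

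Corners of higher order lead to a covering problem in $\mathbb R^k$. Let $D\subset\mathbb R^k$ be a simplex with vertices $g_0,\dots,g_k$ that contains 0 and lies in the unit ball. For $q\in D$ define the *cell*
$$C_\delta(q)=\{y:\ \langle g_i-q,y\rangle+|g_i-q|\le1+\delta\text{ for all }i\}.$$
Let $N(\delta)$ be the least number of cells that cover $\mathbb R^k$.

Let $\vartheta_k$ be the translative covering density of a $k$-simplex. That is, for any $k$-simplex $T$, the least number of translates of $T$ covering a cube of side $l$ is $(\vartheta_k+o(1))\,l^k/\operatorname{vol}T$ as $l\to\infty$ [11, Chapter 1]. One has $\vartheta_1=1$ and, by [7], $\vartheta_2=3/2$.

LEMMA 6. (i) *For $0<\delta\le1$, $N(\delta)\le c_k\delta^{-k/2}$, where $c_k$ depends only on $k$.*

(ii) *Suppose that all $|g_i|=1$ and that $\sum\tau_ig_i=0$ with $\tau_i>0$, $\sum\tau_i=1$. Let $D^\circ=\{z:\langle g_i,z\rangle\le1\text{ for all }i\}$ and $\Sigma=\sum\tau_ig_ig_i^T$. Then $N(\delta)\sim\Xi(D)\,(2\pi/\delta)^{k/2}$ as $\delta\to0$, where*
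$$\Xi(D)=\frac{\vartheta_k\,\Gamma(k/2)}{\Gamma(k)\,\operatorname{vol}(D^\circ)\,\sqrt{\det(\mathrm{Id}+\Sigma)}}.$$

P r o o f. Both parts rest on the identity
$$\langle g-q,q\rangle+|g-q|=\tfrac12(1+|g|^2)-\tfrac12|q|^2-\tfrac12(1-|g-q|)^2.\tag{10}$$

(i) Let $y^*$ be the point of $D$ nearest to $y$. Let $q$ belong to the smallest face of $D$ containing $y^*$. The function $g\mapsto\langle g,y-y^*\rangle$ attains its maximum over $D$ at every point of that face, so $\langle g_i-q,y-y^*\rangle\le0$. By (10),
$$\langle g_i-q,y\rangle+|g_i-q|\le\langle g_i-y^*,y^*\rangle+|g_i-y^*|+2|q-y^*|\le1-\tfrac12|y^*|^2+2|q-y^*|.$$
Hence $y\in C_\delta(q)$ as soon as $|q-y^*|\le\delta/2+|y^*|^2/4$.

In each face, including $D$ itself, take a $\delta/2$-net of the points of norm at most $\sqrt\delta$. For each $j\ge0$ with $2^j\sqrt\delta\le1$, take also a $4^{j-1}\delta$-net of the points with norm between $2^j\sqrt\delta$ and $2^{j+1}\sqrt\delta$. Up to factors depending on $k$, these nets have at most $\delta^{-k/2}$ and $2^{-jk}\delta^{-k/2}$ points, respectively. Summation proves (i). It also shows that, for $H=2^j$,
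$$\{y:|y^*|\ge H\sqrt\delta\}\ \text{ is covered by at most }c_kH^{-k}\delta^{-k/2}\text{ cells}.\tag{11}$$

(ii) The cells are compared locally with translates of one simplex, as in the asymptotic theory of polytopal approximation [4]. Since $|g_i-q|\ge1-\langle g_i,q\rangle$, every $y\in C_\delta(q)$ satisfies $y-q\in(\delta+|q||y|)D^\circ$. The set $D^\circ$ is bounded. If $y=O(\sqrt\delta)$, this inclusion gives first $q=O(\sqrt\delta)$ and then
$$|y-q|=O(\delta).\tag{12}$$

By (10),
$$C_\delta(q)-q=\big\{z:\ \langle g_i-q,z\rangle\le\delta+\tfrac12|q|^2+\tfrac12(1-|g_i-q|)^2\text{ for all }i\big\}.$$
Let $q=\sqrt\delta\,\xi$ with $\xi$ bounded, and put $S_i(\xi)=1+\frac12|\xi|^2+\frac12\langle g_i,\xi\rangle^2$. The set $\delta^{-1}(C_\delta(q)-q)$ is the polar of a simplex whose vertices tend uniformly to $g_i/S_i(\xi)$. It therefore lies between $(1-o(1))T(\xi)$ and $(1+o(1))T(\xi)$, where
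$$T(\xi)=\{z:\langle g_i,z\rangle\le S_i(\xi)\text{ for all }i\}.$$
Put $S=\sum\tau_iS_i=1+\frac12\xi^T(\mathrm{Id}+\Sigma)\xi$. The equations $\langle g_i,z\rangle=S_i-S$ are solvable because $\sum\tau_i(S_i-S)=0$. So $T(\xi)$ is a translate of $S(\xi)D^\circ$.

Fix $H=2^j$ and $\zeta\in(0,1)$. Divide $[-H,H]^k$ into cubes $Y_l$ with centres $\xi_l$. Take them so small that
$$(1-\zeta)T(\xi_l)\subset\delta^{-1}(C_\delta(q)-q)\subset(1+\zeta)T(\xi_l)$$
whenever $\delta$ is small and $q/\sqrt\delta$ lies in the cube concentric with $Y_l$ of twice the side. Put
$$n_l=\vartheta_k\,\delta^{-k/2}\operatorname{vol}Y_l/\operatorname{vol}T(\xi_l).$$

By the left inclusion, $\sqrt\delta\,Y_l$ is covered by $(1+o(1))(1-\zeta)^{-k}n_l$ cells. Their points $q$ belong to $D$, since $0\in\operatorname{int}D$. For the same reason, when $\delta$ is small, every $y$ outside $\sqrt\delta\,[-H,H]^k$ belongs to the set in (11).

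For a lower bound, shrink each $Y_l$ about its centre by the factor $1-\zeta$, obtaining $Y_l'$. By (12), for small $\delta$ a cell that meets $\sqrt\delta\,Y_l'$ has $q\in\sqrt\delta\operatorname{int}Y_l$. Different cubes thus require different cells. By the right inclusion, $\sqrt\delta\,Y'_l$ requires at least $(1+o(1))(1-\zeta)^k(1+\zeta)^{-k}n_l$ of them.

Sum over $l$ and let $\delta\to0$. Then let the mesh and $\zeta$ tend to 0, and let $H\to\infty$. This gives
$$\lim_{\delta\to0}\delta^{k/2}N(\delta)=\frac{\vartheta_k}{\operatorname{vol}D^\circ}\int_{\mathbb R^k}S(\xi)^{-k}\,d\xi.$$
It remains to change variables and use $\int_{\mathbb R^k}(1+|\xi|^2)^{-k}d\xi=\pi^{k/2}\Gamma(k/2)/\Gamma(k)$. ∎

Return to a corner $a$ of order $k$. For $F\in\mathcal F_+(a)$, let $q_F$ and $R_F$ be the centre and radius of the smallest $|\cdot|_{F^{-1}}$-ball containing $D(a)$. The centre is a convex combination of the vertices on the boundary of that ball. Hence the simplex
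$$D_F=F^{-1/2}(D(a)-q_F)/R_F$$
contains 0 and lies in the unit ball of a $k$-dimensional subspace. Substituting the projection of $-F^{1/2}y$ onto that subspace in (7) shows that
$$N_F((1+\delta)R_F)=N(\delta),\tag{13}$$
where $N(\delta)$ is computed for $D_F$.

THEOREM 3. *Assume* (A1)–(A4), *and let $a$ be a corner of order $k$.*

(i) *For every positive integer $r$, $\underline\kappa_r(a)\ge(1-C_kr^{-2/k})\,\kappa_\infty(a)$, where $C_k$ depends only on $k$.*

(ii) *Suppose that $\mathcal F(a)$ has a greatest element $F$ in the order of quadratic forms, and that $q_F$ lies in the relative interior of $D(a)$. Then $\kappa_r(a)$ exists for every $r$, and*
$$1-\frac{\kappa_r(a)}{\kappa_\infty(a)}\sim4\pi\Big(\frac{\Xi(D_F)}r\Big)^{2/k}\quad\text{as }r\to\infty.$$

P r o o f. (i) Put $\delta=(c_k/r)^{2/k}$. If $\delta\le1$, then Lemma 6(i), (13) and Proposition 3 give $\underline\kappa_r(a)\ge(1+\delta)^{-2}/(2R_F^2)$ for each $F\in\mathcal F_+(a)$. By Theorem 1, $\underline\kappa_r(a)\ge(1-2\delta)\kappa_\infty(a)$. This inequality is trivial if $\delta>1$.

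(ii) For all $F'\in\mathcal F_+(a)$ one has $\Psi_{F'}\ge\Psi_F$. Therefore $R(a)=R_F$, and the conclusion of Corollary 2 implies $N_F(\rho)\le r$. Together with Proposition 3 and (13), this gives
$$\kappa_r(a)=\frac{\kappa_\infty(a)}{(1+\delta_r)^2},\qquad\delta_r=\inf\{\delta>0:N(\delta)\le r\}.$$
Since $q_F$ is a relative interior point, all vertices of $D_F$ lie on the unit sphere. Lemma 6(ii) then gives $\delta_r\sim2\pi(\Xi(D_F)/r)^{2/k}$. ∎

REMARK 2. For $k=1$ one has $\Xi^2=\pi/8$, and (ii) gives the loss $\pi^2/(2r^2)$, in agreement with Theorem 2. For $k\ge2$, without the hypotheses of (ii), only the bound (i) is proved here. The exact order of the loss is left open in that case.

**5. Examples.** The two models of [3] satisfy (A1) and (A2) when they are smooth in the parameter. Take $O$ bounded.

*Model I.* The space $E$ is compact, and $p$ is positive and continuous. Suppose that $p$ is defined for $\alpha$ in a neighbourhood of $\overline O$ and that $\nabla_\alpha p$ is continuous there. Then (A1) and (A2) hold with constant $p_*$ and $m$.

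*Model II.* The space $E$ is Euclidean and
$$x_{n+1}=f(x_n,\alpha,v_n)+\Theta(x_n)W_n,$$
where the $W_n$ are independent standard Gaussian vectors. Suppose that $f,\nabla_\alpha f,\Theta,\Theta^{-1}$ are bounded and continuous, and that $\nabla_\alpha f$ has a modulus of continuity in $\alpha$ independent of $(x,v)$. Take for $\eta$ a centred isotropic Gaussian law with sufficiently large variance. Then (A1) and (A2) hold with $m(y)=C(1+|y|)$, and
$$F_\alpha=(\nabla_\alpha f)^T(\Theta\Theta^T)^{-1}\nabla_\alpha f.$$

Two instances of Model II follow. Both satisfy (A3) and (A4), and $\Phi$ denotes the standard normal distribution function.

*A gain of unknown sign.* Let $x_{n+1}=\alpha v_n+W_n$, $U=\mathbb A=[-1,1]$ and $c(x,v)=\Phi(x)$. The expected cost at the next step is $\Phi(\alpha v/\sqrt2)$. Thus $\lambda(\alpha)=\Phi(-|\alpha|/\sqrt2)$, attained by one of the constant controls $\pm1$. Here $F_0=v^2$ and $R(0)=1/(2\sqrt\pi)$. By Theorem 1 and Corollary 3, as $\varepsilon\to0$,
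$$I_\infty(\varepsilon,\mathbb A)\sim2\pi\varepsilon^2,\qquad I_r(\varepsilon,\mathbb A)\sim2\pi\cos^4(\pi/2r)\,\varepsilon^2\quad(r\ge2).$$

*Three competing controls.* Let $x_{n+1}=v_n\alpha+W_n$ in $\mathbb R^3$, where $U$ is the set of doubly stochastic $3\times3$ matrices. Let $c(x,v)=\Phi(x^1)$, with superscripts denoting coordinates. Then $\lambda(\alpha)=\Phi(\min_i\alpha^i/\sqrt2)$, and 0 is a corner of order 2. Since $F_0=v^Tv\le\mathrm{Id}$, with equality for $v=\mathrm{Id}$, the set $\mathcal F(0)$ has a greatest element. The triangle $D(0)$ is equilateral and $R(0)^2=1/(6\pi)$. For the normalized triangle, $\operatorname{vol}D^\circ=3\sqrt3$ and $\Sigma=\mathrm{Id}/2$. Theorems 1 and 3 give
$$\kappa_\infty(0)=3\pi,\qquad 1-\frac{\kappa_r(0)}{\kappa_\infty(0)}\sim\frac{4\pi}{3\sqrt3\,r}.$$
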